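\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Third-order transitions for truncated linear statistics\\ of regular Coulomb gases in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ Coulomb charges in dimension $d\ge1$, in a smooth trap with a regular equilibrium droplet. No symmetry is assumed. The charges are ranked by a smooth function $h$, and a smooth function $f$, growing more slowly than the trap, is summed over the top fraction $\kappa$. We suppose that the threshold surface $\Gamma$ of the selected region is smooth and transverse to the edge of the droplet, and that $f$ is not constant on that region. Near its typical value $s_0$, this truncated linear statistics has the large deviation form $\exp[-\beta N^2\phi(s)]$, and we determine rigorously both one-sided expansions of $\phi$ at $s_0$ to third order. If $f$ is a function of $h$, the leading term is $(s-s_0)^2/(2\sigma^2)$ and the coefficient $\phi'''$ jumps by $(4\sigma^6)^{-1}\int_\Gamma|\nabla f|^3/\rho$, where $\rho$ is the equilibrium density. When this jump is nonzero, the optimal density has a crack along $\Gamma$ on one side of the transition and a surface condensate on the other. If $f$ varies along $\Gamma$, the quadratic term disappears and $\phi(s)\sim|s-s_0|^3/(6A^2)$, where $A$ is an explicit integral over $\Gamma$. The remaining case is solved by a variational formula on $\Gamma$.
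\end{abstract}

\section{Introduction}

The one-component plasma consists of $N$ equal charges $x_1,\dots,x_N\in\R^d$, which repel each other and are held together by a trap $V$. Its energy is
\begin{equation}
H_N=\sum_{i<j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),\qquad -\Delta g=\delta_0 .
\end{equation}
Thus $g=-|x|/2$ for $d=1$, $g=-(2\pi)^{-1}\log|x|$ for $d=2$, and $g\propto|x|^{2-d}$ for $d\ge3$. Configurations have the Boltzmann weight $e^{-\beta H_N}/Z_N$. The inverse temperature $\beta$ may depend on $N$, provided that it stays bounded away from zero. For $d=2$, $\beta=4\pi$ and $V=|x|^2/(4\pi)$, the charges are the eigenvalues of a complex Ginibre matrix.

For large $N$ the empirical measure approaches the probability measure $\mu_0$ minimizing
\[
\cE(\mu)=\tfrac12\iint g(x-y)\,d\mu(x)\,d\mu(y)+\int V\,d\mu .
\]
We work throughout under the usual regularity assumption.

\medskip\noindent
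\textbf{(A)} $V\ge0$ is smooth and $V(x)/|x|\to\infty$. The equilibrium measure is $\mu_0=\rho\,\one_\Sigma\,dx$, where the droplet $\Sigma$ is the closure of a bounded open set with smooth boundary, and $\rho=\Delta V>0$ on $\Sigma$. The effective potential $\zeta=g*\mu_0+V-\mathrm{const}$, which vanishes on $\Sigma$, is strictly positive elsewhere.

\medskip\noindent
The droplet may have several components and holes.

Fix $0<\kappa<1$ and rank the particles so that $h(x_1)\ge\dots\ge h(x_N)$, breaking ties arbitrarily. Our observable is the truncated linear statistics (TLS)
\begin{equation}
S_N=\frac1N\sum_{i=1}^{\lfloor\kappa N\rfloor}f(x_i).
\end{equation}
By adding a constant to $h$ we place the equilibrium threshold at $h=0$, and we assume the following.

\medskip\noindent
\textbf{(B)} $f$ and $h$ are smooth, $f=o(V)$ at infinity, and $\mu_0(h>0)=\kappa$. For some $\eta_0>0$, $\nabla h\ne0$ on $\{|h|<\eta_0\}$. The threshold surface $\Gamma=\Sigma\cap\{h=0\}$ is not empty, and $\{h=0\}$ is transverse to $\partial\Sigma$.

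\medskip\noindent
The junction $J=\Gamma\cap\partial\Sigma$ is then empty or of codimension two. We write $dA$ for surface measure, which is counting measure when $d=1$. With $\Sigma_\pm=\Sigma\cap\{\pm h>0\}$, the typical value of $S_N$ is $s_0=\int_{\Sigma_+}f\,d\mu_0$.

The large deviations of TLS were first studied by Grabsch, Majumdar and Texier \cite{GMT} for the log-gas on a line, where they found a transition of infinite order at $s_0$ (see also \cite{Gr}). Flack, Majumdar and Schehr \cite{FMS} solved the plasma with $d=1$, quadratic $V$ and $f=h=x$. They obtained a transition of third order at $s_0$, between a phase with a gap and a phase with a delta peak, and they asked what happens for a general $f$. Their solution uses the fact that the energy of ordered charges on a line is a sum of squares. Nothing of the kind is available for $d\ge2$.

Several related problems have been studied in higher dimension. Third-order transitions induced by a wall \cite{MS} occur for rotationally invariant Coulomb gases in every dimension \cite{CFLV}, and flat walls were treated recently in \cite{FIT,BLY}. Fixing the number of charges in a region creates a double layer with a cubic cost. This was predicted by Jancovici, Lebowitz and Manificat \cite{JLM}; see \cite{ATW,ASZ} for the Ginibre ensemble. For smooth, untruncated statistics in the plane, the variance is the Dirichlet integral of a harmonic extension \cite{RV,AHM,LS}. Higher cumulants of smooth statistics were computed under rotational invariance in \cite{DLMS}, and the third and fourth were obtained for general smooth droplets by Bourgade, Le Doussal and Schehr \cite{BLS}. The latter computation follows the motion of the free boundary under a smooth perturbation of the trap (see \cite{SS}). A TLS lies outside that framework. Its effective potential has a kink or a jump, on a surface whose position is itself unknown, and an arbitrarily weak perturbation can cut the droplet in two.

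We now state our results. They concern a rate function $\phi$, defined by the variational problem \eqref{phi} below.

\begin{proposition}\label{ldp}
Assume (A) and (B). There is $\varepsilon_0>0$ such that, whenever $\phi(s)<\varepsilon_0$, the infimum \eqref{phi} is attained and
\[
\lim_{\delta\downarrow0}\,\limsup_{N\to\infty}\Big|\frac1{\beta N^2}\log{\rm Prob}\big(|S_N-s|<\delta\big)+\phi(s)\Big|=0 .
\]
\end{proposition}

In each theorem below, the condition $\phi(s)<\varepsilon_0$ holds on a neighbourhood of $s_0$.

Suppose first that $f$ is constant on $\Gamma$. Subtracting this constant leaves $s-s_0$ unchanged, so we take $f=0$ on $\Gamma$. Let $u$ be the bounded continuous function which equals $f$ on $\Sigma_+$ and $0$ on $\Sigma_-$, is harmonic outside $\Sigma$, and has zero flux at infinity. The linear response of the gas is the neutral charge distribution
\begin{equation}\label{nu}
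\nu=-\Delta u=-\Delta f\,\one_{\Sigma_+}dx-b\,dA|_\Gamma+q\,dA|_{\partial\Sigma}.
\end{equation}
Here $b=\nabla f\cdot\nabla h/|\nabla h|$, and $q$ is the inner minus the outer value of the derivative of $u$ along the outward normal of $\Sigma$. We set
\begin{equation}
\sigma^2=\int_{\R^d}|\nabla u|^2,\qquad p=\int_\Gamma\frac{\rho\,dA}{|\nabla h|},\qquad Q=\nu(h>0)-\frac12\int_\Gamma b\,dA .
\end{equation}
If $f$ is not constant on $\Sigma_+$, then $\sigma>0$. We write $t^+=\max(t,0)$.

\begin{theorem}\label{main}
Assume (A) and (B). Let $f=F(h)$ with $F$ smooth, and suppose that $f$ is not constant on $\Sigma_+$. As $z\to0$,
\begin{equation}\label{exp}
\phi(s_0+z)=\frac{z^2}{2\sigma^2}-\frac{z^3}{\sigma^6}\left[\int_{\partial\Sigma}\frac{q^3}{6\rho}\,dA-\frac{F'(0)Q^2}{2p}\right]+\frac1{24\sigma^6}\int_\Gamma\frac{((zb)^+)^3}{\rho}\,dA+o(|z|^3).
\end{equation}
In particular,
\begin{equation}\label{jump}
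\phi'''(s_0^+)-\phi'''(s_0^-)=\frac1{4\sigma^6}\int_\Gamma\frac{|\nabla f|^3}{\rho}\,dA ,
\end{equation}
which is strictly positive if $F'(0)\neq0$.
\end{theorem}

Throughout, $\phi'''(s_0^\pm)$ means six times the cubic coefficient of the one-sided expansion. A nonzero jump implies that $\phi$ is not three times differentiable at $s_0$. We do not claim smoothness away from $s_0$.

Each cubic coefficient in \eqref{exp} depends on the whole droplet. In units of $\sigma^{-6}$, their difference depends only on data along $\Gamma$, and has the same form in every dimension and every trap. The next result identifies the two phases.

\begin{theorem}\label{shape}
In Theorem \ref{main}, suppose that $F'(0)\ne0$. Let $\mu^z$ be the total measure of any minimizer for $\phi(s_0+z)$. Put $\lambda=z/\sigma^2$ and $\tau_\lambda=(h-\lambda Q/p)/(|\lambda||\nabla h|)$. For every smooth $\Theta$ with compact support in ${\rm int}(\Sigma)\times\R$, as $z\to0$ with a fixed sign,
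\[
\frac1{|\lambda|}\int\Theta(x,\tau_\lambda(x))\,d\mu^z(x)\longrightarrow\int_\Gamma\int_\R\Theta(y,\tau)\,m_y(d\tau)\,dA(y),
\]
where
\[
m_y=\begin{cases}\rho\,\one\{|\tau|>|\nabla f|/(2\rho)\}\,d\tau,& zF'(0)>0,\\ \rho\,d\tau+|\nabla f|\,\delta_0,& zF'(0)<0.\end{cases}
\]
\end{theorem}

On the scale $|\lambda|$, the first phase thus has a crack of width $|\lambda\nabla f|/\rho$, and the second has a condensate of surface density $|\lambda\nabla f|$.

For $d\ge2$ a generic $f$ varies along $\Gamma$. This cannot happen for the rightmost particles on a line, and it changes the leading order of the rate function.

\begin{theorem}\label{cubic}
Assume (A) and (B), and suppose that $f$ is not constant on $\Gamma$. Put
\[
\bar f=\frac1p\int_\Gamma\frac{f\rho}{|\nabla h|}\,dA,\qquad A=\int_\Gamma\rho^{1/2}\,|f-\bar f|^{3/2}\,dA .
\]
Then $\displaystyle\phi(s_0+z)=\frac{|z|^3}{6A^2}+o(|z|^3)$ as $z\to0$.
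\end{theorem}

The transition is again of third order, now with jump $2/A^2$. The remaining case, in which $f$ is constant on $\Gamma$ without being a function of $h$, is covered by Theorem \ref{general} below.

The paper is organised as follows. Section \ref{setup} sets up the variational problem. In Section \ref{column} we describe the gas along one normal line of $\Gamma$, where the configurations of \cite{FMS} reappear. Section \ref{grand} contains the matching bounds which assemble these lines. The theorems are deduced in Section \ref{rate} and illustrated in Section \ref{examples}, and we conclude in Section \ref{conclusion}. Two technical proofs are given in the appendices.

\section{The variational setup for the distribution of the TLS}\label{setup}

\subsection{Two species separated by a threshold}

A \emph{state} is a pair $(\mu_+,\mu_-)$ of positive measures of masses $\kappa$ and $1-\kappa$ such that, for some threshold $c$, $\mu_+$ is carried by $\{h\ge c\}$ and $\mu_-$ by $\{h\le c\}$. Both species may charge $\{h=c\}$. We write $\mu=\mu_++\mu_-$, and we consider only states of finite energy. Set
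\begin{equation}\label{phi}
I=\cE(\mu)-\cE(\mu_0),\qquad s=\int f\,d\mu_+,\qquad \phi(s)=\inf\{I:\ \text{states with the given }s\}.
\end{equation}
Since $c$ is free, this problem is not convex, and we shall not assume that $\phi$ is a Legendre transform.

For a neutral measure $m$ of finite energy and finite first moment, put $\|m\|^2=\iint g\,dm\,dm=\int|\nabla g*m|^2$. We use the standard identities \cite{Se}
\begin{equation}\label{split}
I=\tfrac12\|\mu-\mu_0\|^2+\int\zeta\,d\mu,\qquad \int\psi\,dm=\int\nabla\psi\cdot\nabla(g*m)\le\|\nabla\psi\|_2\,\|m\|,
\end{equation}
where $\psi\in H^1$ is continuous with compact support. The function $\zeta$ is $C^1$ and solves $\Delta\zeta=\rho$ outside $\Sigma$. By boundary regularity, along the outward normal $n$ at $y\in\partial\Sigma$,
\begin{equation}\label{zeta}
\zeta(y+tn)=\tfrac12\rho(y)t^2+O(t^3),\qquad|\nabla\zeta(y+tn)|\le Ct .
\end{equation}
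Outside any neighbourhood of $\Sigma$ we have $1+|f|\le C\zeta$.

\begin{lemma}\label{slab}
Fix a neutral finite measure $\nu$ of finite energy and compact support, possibly zero. For $\lambda\ge0$ and a state with threshold $c$, let
\[
R=\|\mu-\mu_0-\lambda\nu\|,\qquad\varepsilon=\lambda+R^{2/3}+\int\zeta\,d\mu .
\]
If $\varepsilon$ is small enough, then $|c|\le C\varepsilon$ and $\mu(|h|\le|c|)\le C\varepsilon$.
\end{lemma}

\begin{proof}
We may suppose $\varepsilon>0$. Fix a smooth cutoff $\chi$ equal to $1$ near $\Sigma$. Let $r$ increase linearly from $0$ to $1$ on an interval of length $\varepsilon$ inside $[-\eta_0/2,\eta_0/2]$, and be constant on each side of it. Then $\|\nabla(\chi\, r(h))\|_2\le C\varepsilon^{-1/2}$, so by \eqref{split}
\[
\Big|\int r(h)\,d(\mu-\mu_0)\Big|\le CR\varepsilon^{-1/2}+C\lambda+\mu(\chi\ne1)\le C\varepsilon .
\]
Hence $\mu(h>t)$ and $\mu(h\ge t)$ are within $C\varepsilon$ of $\mu_0(h>t)$ for small $|t|$. The last function is $C^1$ near $0$, with value $\kappa$ and derivative $-p<0$ at $0$. Both claims follow from $\mu(h>c)\le\kappa\le\mu(h\ge c)$.
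\end{proof}

\subsection{Subtracting the linear response}

From here to the end of Section \ref{grand} we suppose that $f=0$ on $\Gamma$. By transversality $f/h$ is smooth on $\Sigma$ up to the boundary. Extend it to a smooth function $v$ of compact support, and put $\xi=h^+v$. Then $\xi$ is Lipschitz, $u=\xi$ on $\Sigma$, and $|f-hv|\le C\zeta$ everywhere.

The gradient of $u$ is in general unbounded at the junction. The following bound is proved in Appendix \ref{appu}.

\begin{lemma}\label{grad}
Away from $J$, the restriction of $u$ to the complement of $\Sigma$ is smooth up to $\partial\Sigma$. Put $q_*(y)=1+|\log\dist(y,J)|$, or $q_*=1$ if $J$ is empty. For some $t_0>0$,
\[
|\nabla u(y+tn)|\le Cq_*(y),\qquad y\in\partial\Sigma,\quad0<t<t_0 .
\]
Consequently \eqref{nu} holds with $|q|\le Cq_*$. All powers of $q_*$ are integrable on $\partial\Sigma$.
\end{lemma}

For $\lambda>0$ define the \emph{gain} of a state by
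\begin{equation}\label{gain}
\cG=\lambda(s-s_0)-I-\tfrac12\lambda^2\sigma^2 .
\end{equation}
We have $u=g*\nu+{\rm const}$, $\|\nu\|=\sigma$ and $s_0=\int u\,d\mu_0$. Completing the square in \eqref{split} gives
\begin{equation}\label{decomp}
\cG=-\tfrac12R^2+\cA+\cB+O(\lambda)\int\zeta\,d\mu ,
\end{equation}
with $R$ as in Lemma \ref{slab} and
\[
\cA=\int\big[\lambda(\xi-u)-\zeta\big]\,d\mu,\qquad\cB=\lambda\int(hv-\xi)\,d\mu_+-\lambda\int\xi\,d\mu_- .
\]
The term $\cA$ involves only charges outside $\Sigma$. The term $\cB$ involves only charges between the levels $0$ and $c$.

\section{Minimum energy configuration along a normal line}\label{column}

Let $\tau$ be the distance from $\Gamma$, in units of $\lambda$, along the direction of $\nabla h$. In this section $\rho>0$, $b$, $\tau_0$ and $w$ are real numbers. The threshold is at $\tau_0$, and $w$ controls how the charge is shared between the species. We start from the signed measures
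\begin{equation}\label{lin}
m^0_\pm=\rho\,\one\{\pm\tau>0\}\,d\tau-\big[\tfrac b2\pm(w+\rho\tau_0)\big]\delta_0 ,
\end{equation}
whose sum $\rho\,d\tau-b\,\delta_0$ is the linear response. Absorb each atom by moving the end of the corresponding half-line, and then bring to $\tau_0$ all the mass which lies on the wrong side of it. The result is
\begin{equation}\label{col}
m_\pm=\rho\,\one\{\pm(\tau-\tau_0)>\ell_\pm/\rho\}\,d\tau+\big(\ell_\pm-\tfrac b2\mp w\big)\delta_{\tau_0},\qquad\ell_\pm=\big(\tfrac b2\pm w\big)^+ .
\end{equation}
For $w=0$ these are the gap and the delta peak of \cite{FMS}. We shall see that the gain of \eqref{col} is
\begin{equation}\label{G}
G=-b\tau_0\Big(w+\frac{\rho\tau_0}2\Big)-\frac{((\frac b2+w)^+)^3+((\frac b2-w)^+)^3}{6\rho}.
\end{equation}

We also need the potential of this configuration, in a slightly more general form. Let $\theta\in\R$ and $\ell_\pm\ge0$ be any numbers such that
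\begin{equation}\label{match}
\ell_+^2-\ell_-^2=2\rho(\theta-b\tau_0),
\end{equation}
and define
\begin{equation}\label{Psi}
\Psi(\tau)=P(\tau)+\begin{cases}-b\tau^+,&\tau<\tau_0,\\ b\tau-b\tau^+-\theta,&\tau>\tau_0,\end{cases}
\end{equation}
where $P(\tau)=((\ell_\pm-\rho|\tau-\tau_0|)^+)^2/(2\rho)$ for $\pm(\tau-\tau_0)>0$. By \eqref{match}, $\Psi$ is continuous. It equals $0$ near $-\infty$ and $-\theta$ near $+\infty$. Since $P\ge0$,
\begin{equation}\label{obst}
\Psi\ge-b\tau^+\quad(\tau\le\tau_0),\qquad\Psi+\theta\ge b\tau-b\tau^+\quad(\tau\ge\tau_0).
\end{equation}

\begin{lemma}\label{collem}
The quantity
\[
\cD=\tfrac12\int\Psi'^2\,d\tau+\rho\int(\Psi+\theta\one_{\tau>0})\,d\tau-b\Psi(0)-\theta\big(w+\rho\tau_0+\tfrac b2\big)
\]
is equal to
\begin{equation}\label{D}
-b\tau_0\Big(w+\frac{\rho\tau_0}2\Big)+\frac1\rho\sum_\pm\Big[\frac{\ell_\pm^3}3-\Big(\frac b2\pm w\Big)\frac{\ell_\pm^2}2\Big].
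\end{equation}
If $\ell_\pm$ are as in \eqref{col}, then $m_++m_--m_+^0-m_-^0=-\Psi''$ and
\begin{equation}\label{primal}
-\tfrac12\int\Psi'^2\,d\tau+\int(b\tau-b\tau^+)\,dm_+-\int b\tau^+\,dm_-=\cD=G .
\end{equation}
\end{lemma}

\begin{proof}
Put $T=(\ell_+^3+\ell_-^3)/(6\rho)$. For either sign of $\tau_0$ the second term of $\cD$ is $T+\rho\theta\tau_0-\rho b\tau_0^2/2$. Direct integration also gives
\[
\tfrac12\int\Psi'^2-b\Psi(0)=T+\begin{cases}b^2\tau_0/2-b\ell_-^2/(2\rho),&\tau_0\ge0,\\ b\theta-b^2\tau_0/2-b\ell_+^2/(2\rho),&\tau_0\le0.\end{cases}
\]
By \eqref{match}, both expressions equal $T+b\theta/2-b(\ell_+^2+\ell_-^2)/(4\rho)$. Adding the terms, and using \eqref{match} once more in the product $\theta w$, we get \eqref{D}.

For the widths in \eqref{col}, the expression \eqref{D} reduces to $G$, and the formula for $\Psi''$ follows by differentiation. The two inequalities \eqref{obst} are then equalities on the supports of $m_-$ and $m_+$ respectively. Each $m_\pm-m^0_\pm$ has mass zero, so
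\[
\int(\Psi+\theta)\,d(m_+-m_+^0)+\int\Psi\,d(m_--m_-^0)=\int\Psi'^2\,d\tau .
\]
Inserting \eqref{lin} gives the first equality in \eqref{primal}.
\end{proof}

\noindent\emph{The edge of the droplet.} Along an outward normal of $\partial\Sigma$, the measure $\rho\one_{\tau<0}\,d\tau+q\delta_0$ is replaced by $\rho\one_{\tau<q/\rho}\,d\tau$. The change is $-\Phi''$, where $\Phi(-\infty)=0$, $\Phi'=|q-\rho\tau|$ between $0$ and $q/\rho$, and $\Phi'=0$ elsewhere. We have $0\le\Phi\le q^2/(2\rho)$, and $\Phi\ge q\tau-\rho\tau^2/2$ for $\tau\ge0$. For both signs of $q$,
\begin{equation}\label{edge}
-\tfrac12\int\Phi'^2+\rho\int_0^{q^+/\rho}\Big(q\tau-\frac{\rho\tau^2}2\Big)d\tau=\frac{q^3}{6\rho}=\tfrac12\int\Phi'^2+\rho\int_{-\infty}^0\Phi+q\Phi(0).
\end{equation}

\section{The grand-canonical ensemble to third order}\label{grand}

The normal lines are coupled in two ways: they share the threshold $c=\lambda\gamma$, and the total mass of each species is fixed. We therefore call a pair $(\gamma,w)\in\R\times L^3(\Gamma)$ \emph{admissible} if
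\begin{equation}\label{adm}
\int_\Gamma(w+\rho\tau_0)\,dA=Q,\qquad\text{where }\tau_0=\gamma/|\nabla h| .
\end{equation}
Equivalently, $\gamma=(Q-\int_\Gamma w\,dA)/p$. Define
\begin{equation}\label{K}
K(\gamma,w)=\int_{\partial\Sigma}\frac{q^3}{6\rho}\,dA+\int_\Gamma G\,dA,\qquad K[f]=\sup_{(\gamma,w)\ \rm admissible}K(\gamma,w).
\end{equation}
The supremum is finite, because the cubic term of $G$ dominates when $w$ is large. By density it may be taken over continuous $w$.

\begin{proposition}\label{gc}
As $\lambda\downarrow0$, the supremum of $\cG$ over all states is $K[f]\,\lambda^3+o(\lambda^3)$.
\end{proposition}

\subsection{A trial configuration}\label{trial}

Fix an admissible pair with $w$ continuous. We build a state in four steps.

\begin{enumerate}
\item Start from
\[
\mu^0_\pm=(\mu_0+\lambda\nu)|_{\{\pm h>0\}}-\lambda\big[\tfrac b2\pm(w+\rho\tau_0)\big]dA|_\Gamma .
\]
Their sum is $\mu_0+\lambda\nu$, and by \eqref{adm} their masses are $\kappa$ and $1-\kappa$. Each consists of a smooth bulk density $\rho+O(\lambda)$ on $\Sigma_\pm$ and a signed surface charge $\lambda a\,dA$ on $\partial\Sigma_\pm$.

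\item Delete the surface charges within distance $\lambda^{3/4}$ of $J$. Restore each mass by adding a multiple of a fixed smooth bump supported in the interior of $\Sigma_\pm$.

\item Absorb the remaining surface charges by moving $\partial\Sigma_\pm$ along its normals. On each normal, extend or remove the bulk density until exactly the required mass has been added or removed.

\item Move all the mass which lies on the wrong side of $\{h=\lambda\gamma\}$ onto that surface, along the normals of $\{h=0\}$.
\end{enumerate}

In step 3 the outward displacement is $(1+o(1))\lambda a/\rho=O(\lambda|\log\lambda|)$, which is much smaller than $\lambda^{3/4}$. By transversality, the layers along $\Gamma$ and along $\partial\Sigma$ are disjoint, and step 4 does not touch the latter. For small $\lambda$ the resulting measures are therefore positive and form a state. This state depends weakly continuously on $\lambda$, and its support stays in a fixed compact set.

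We first check that step 2 is harmless. Let $B$ be the part of $\Gamma\cup\partial\Sigma$ on which charge was deleted. Its area inside a ball of radius $r$ is at most $Cr^{d-2}\min(r,\lambda^{3/4})$. Hence
\[
\sup_{x\in B}\int_B|g(x-y)|\,dA(y)\le C\lambda^{3/4}|\log\lambda|,\qquad\int_Ba^2\,dA\le C\lambda^{3/4}|\log\lambda|^2 .
\]
By the Schur test, the neutral measure added in step 2 has squared norm $O(\lambda^{7/2}|\log\lambda|^3)=o(\lambda^3)$. The bumps, whose mass is $O(\lambda^{7/4}|\log\lambda|)$, are included in this bound.

Steps 3 and 4 move mass along normal segments. They change the total measure by $-\operatorname{div}E$, where $E$ is the flux of the mass moved, and so $R\le\|E\|_2+o(\lambda^{3/2})$. At the point $y+\lambda\tau n$, the field $E/\lambda$ converges almost everywhere to $\Psi'(\tau)n$ for $y\in\Gamma$, and to $\Phi'(\tau)n$ for $y\in\partial\Sigma$. Here $\Psi$ has the widths \eqref{col}, with $\theta=\theta(y)$ given by \eqref{match}. Along $\Gamma$ the field $E/\lambda$ is bounded, with bounded support in $\tau$. Along $\partial\Sigma$ it is bounded by $Cq_*$ and supported in $|\tau|\le Cq_*$. Dominated convergence gives
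\begin{equation}\label{Rbound}
R^2\le\lambda^3\Big[\int_\Gamma\int\Psi'^2\,d\tau\,dA+\int_{\partial\Sigma}\int\Phi'^2\,d\tau\,dA\Big]+o(\lambda^3).
\end{equation}

In the layer along $\partial\Sigma$, the integrand of $\cA$ divided by $\lambda^2$ tends to $q\tau-\rho\tau^2/2$ for $\tau>0$, and is bounded by $Cq_*^2$. Step 4 may also push mass out of $\Sigma$ near $J$. That mass is $O(\lambda^2)$, and the integrand of $\cA$ is $o(\lambda)$ on it. In the same way $\int\zeta\,d\mu=O(\lambda^3)$, and $\cB/\lambda^3$ tends to the integral over $\Gamma$ of the two terms containing $m_\pm$ in \eqref{primal}. By \eqref{decomp}, \eqref{primal} and \eqref{edge},
\begin{equation}\label{lower}
\cG\ge K(\gamma,w)\lambda^3+o(\lambda^3).
\end{equation}
This is the lower bound in Proposition \ref{gc}. We also record that $\cG=O(\lambda^3)$ and $I=\lambda^2\sigma^2/2+O(\lambda^{5/2})$, so that by \eqref{gain}
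\begin{equation}\label{slam}
s-s_0=\sigma^2\lambda+o(\lambda).
\end{equation}

\subsection{The size of a competing configuration}

For the upper bound it suffices to consider a sequence of states with $\lambda\downarrow0$ and $\cG\ge-C\lambda^3$. We claim that
\begin{equation}\label{apriori}
R^2+\int\zeta\,d\mu\le C\lambda^3,\qquad|c|\le C\lambda .
\end{equation}

Let $W_k=(\lambda(\xi-u)-k\zeta)^+$, with $k=1$ or $k=\frac12$. By \eqref{zeta} and Lemma \ref{grad}, for small $\lambda$ this function lives in the part of the outer collar where $t\le C\lambda q_*(y)$. There $|\nabla W_k|\le C\lambda q_*$ and $W_k\le C\lambda^2q_*^2$. It vanishes on $\Sigma$, which carries $\mu_0+\lambda\nu$. Let $\omega:\partial\Sigma\to[0,1]$ be smooth, and extend it along the normals. By \eqref{split},
\begin{equation}\label{W}
\int\omega W_k\,d\mu\le R\,\|\nabla(\omega W_k)\|_2\le CR\lambda^{3/2}\Big(\int_{\supp\omega}q_*^3\,dA+C_\omega\lambda^2\Big)^{1/2}.
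\end{equation}
Taking $\omega=1$ and $k=\frac12$ gives $\cA\le CR\lambda^{3/2}-\frac12\int\zeta\,d\mu$.

Since $|s-s_0|\le C(1+I)$, the hypothesis on $\cG$ forces $I=O(\lambda)$. The quantity $\varepsilon$ of Lemma \ref{slab} therefore tends to zero, and that lemma gives $|\cB|\le C\lambda\varepsilon^2$. Now \eqref{decomp} yields
\[
\tfrac12R^2+\tfrac14\int\zeta\,d\mu\le C\big(\lambda^3+\lambda^{3/2}R+\lambda R^{4/3}\big).
\]
Young's inequality and Lemma \ref{slab} prove \eqref{apriori}. In particular $\mu\to\mu_0$ weakly, so $\mu(\Sigma^c)\to0$.

\subsection{The matching upper bound}\label{upper}

Passing to a subsequence, suppose that $\gamma_\lambda=c/\lambda\to\gamma$. For this $\gamma$, the functional $\int_\Gamma G\,dA$ is concave, continuous and differentiable in $w\in L^3(\Gamma)$, and it tends to $-\infty$ at infinity. It thus has a maximizer $w$ under the constraint \eqref{adm}, with a constant Lagrange multiplier $\theta=-\partial_wG$. This relation is exactly \eqref{match} for the widths $\ell^*_\pm=(\frac b2\pm w)^+$.

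We now construct a test potential in two parts. Its parameters are fixed before $\lambda\to0$. We denote by $\eta$ various errors which can be made arbitrarily small by the choice of these parameters.

\medskip\noindent\emph{Along $\Gamma$.} Near $\Gamma$ define the functions
\[
b=v|\nabla h|,\qquad\tau=\frac h{\lambda|\nabla h|},\qquad\tau_0=\frac{\gamma_\lambda}{|\nabla h|},\qquad D_\lambda=2\rho(\theta-b\tau_0),
\]
and let $D$ be the limit of $D_\lambda$. Then $hv=\lambda b\tau$ exactly, and the threshold is $\tau=\tau_0$. Since $(\ell_-^*)^2\ge(-D)^+$, we can choose a smooth $\ell_->0$ near $\Gamma$, with $\ell_-^2>(-D)^+$, which is as close as we wish to $\ell^*_-$ in $L^3(\Gamma)$. For small $\lambda$ the function $\ell_+=(\ell_-^2+D_\lambda)^{1/2}$ is smooth and close to $\ell_+^*$ in $L^3(\Gamma)$, and \eqref{match} holds.

Let $\Psi_x$ be the profile \eqref{Psi} with these parameters evaluated at $x$. Take a smooth cutoff $\chi$ equal to $1$ near $\Sigma$ and supported in a small neighbourhood of $\Sigma$, and set
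\[
\psi_1(x)=\lambda^2\chi(x)\,\Psi_x(\tau(x)).
\]
Away from the layer $|h|\le C\lambda$, this means $\psi_1=-\lambda^2\theta\chi\one_{h>0}$. The function $\psi_1$ is Lipschitz. By \eqref{obst}, and since $\mu(\chi\ne1)=O(\lambda^3)$,
\begin{equation}\label{Bup}
\cB\le\int\psi_1\,d\mu+\lambda^2\theta\kappa+o(\lambda^3).
\end{equation}
In the layer, $\nabla\psi_1=\lambda\chi\Psi'n+O(\lambda^2)$. The part of $\nu$ off $\Gamma$ contributes $-\lambda^3\theta\,\nu(h>0)+o(\lambda^3)$ to $\lambda\int\psi_1d\nu$, and by \eqref{adm} we have $\nu(h>0)=\int_\Gamma(w+\rho\gamma/|\nabla h|+\frac b2)\,dA$. The coarea formula and \eqref{D} thus give
\begin{equation}\label{one}
\lambda^{-3}\Big[\tfrac12\|\nabla\psi_1\|_2^2+\int\psi_1\,d(\mu_0+\lambda\nu)+\lambda^2\theta\kappa\Big]\to\int_\Gamma\cD\,dA+O(\eta)=\int_\Gamma G\,dA+O(\eta).
\end{equation}
The first error comes from the part of $\{h=0\}\cap\supp\chi$ outside $\Sigma$. The second comes from the smoothing of the widths.

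\medskip\noindent\emph{Along $\partial\Sigma$.} Choose $\omega$ equal to $1$ near $J$ and supported in a small neighbourhood of $J$. Choose $L\geq 1$ larger than $2|q|/\rho$ on $\supp(1-\omega)$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
\[
\psi_2(y+\lambda\tau n)=\lambda^2(1-\omega(y))\,\Phi_y(\tau)\,\chi_0(\tau/L).
\]
Above $\supp(1-\omega)$, Lemma \ref{grad} and \eqref{zeta} give $W_1=\lambda^2(q\tau-\rho\tau^2/2)^++O(\lambda^3)$ for $\tau>0$. Hence $(1-\omega)W_1\le\psi_2+C_\omega\lambda^3\one_{\Sigma^c}$. The part $\omega W_1$ is controlled by \eqref{W} and \eqref{apriori}. It follows that
\begin{equation}\label{Aup}
\cA\le\int\psi_2\,d\mu+(\eta+o(1))\lambda^3 .
\end{equation}
By the second equality in \eqref{edge},
\begin{equation}\label{two}
\lambda^{-3}\Big[\tfrac12\|\nabla\psi_2\|_2^2+\int\psi_2\,d(\mu_0+\lambda\nu)\Big]\to\int_{\partial\Sigma}\frac{q^3}{6\rho}\,dA+O\Big(\int_{\supp\omega}q_*^3\,dA+\frac1L\Big).
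\end{equation}

\medskip\noindent\emph{Adding the two parts.} The two layers intersect in a set of volume $O(\lambda^2)$, so $\int\nabla\psi_1\cdot\nabla\psi_2=O(\lambda^4)$. Put $\psi=\psi_1+\psi_2$ and $U=g*(\mu-\mu_0-\lambda\nu)$. By \eqref{split},
\[
-\tfrac12R^2+\int\psi\,d(\mu-\mu_0-\lambda\nu)=\tfrac12\|\nabla\psi\|_2^2-\tfrac12\|\nabla(U-\psi)\|_2^2 .
\]
Inserting \eqref{Bup}--\eqref{two} in \eqref{decomp}, we obtain
\begin{equation}\label{final}
\cG+\tfrac12\|\nabla(U-\psi)\|_2^2\le\big(K(\gamma,w)+\eta+o(1)\big)\lambda^3 .
\end{equation}
Since $K(\gamma,w)\le K[f]$ and $\eta$ is arbitrary, Proposition \ref{gc} is proved.

\section{The large deviation function near its minimum}\label{rate}

\subsection{The case where $f$ is constant on $\Gamma$}

\begin{theorem}\label{general}
Assume (A) and (B). Suppose that $f=0$ on $\Gamma$ and that $f$ is not constant on $\Sigma_+$. With $K$ as in \eqref{K},
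\[
\phi(s_0\pm z)=\frac{z^2}{2\sigma^2}-\frac{K[\pm f]}{\sigma^6}\,z^3+o(z^3)\qquad\text{as }z\downarrow0 .
\]
\end{theorem}

\begin{proof}
Replacing $f$ by $-f$ exchanges the two signs, so we treat the upper one. For any state with $s=s_0+z$, take $\lambda=z/\sigma^2$ in \eqref{gain}. Proposition \ref{gc} gives the required lower bound on $I$.

Conversely, fix an admissible pair with $w$ continuous. The value of $s$ for the trial state is continuous in $\lambda$ and satisfies \eqref{slam}. Every small $z>0$ is therefore attained, at some $\lambda\sim z/\sigma^2$. By \eqref{lower}, this state has
\[
I=\lambda z-\tfrac12\lambda^2\sigma^2-\cG\le\frac{z^2}{2\sigma^2}-\frac{K(\gamma,w)}{\sigma^6}z^3+o(z^3).
\]
It remains to take the supremum over $(\gamma,w)$.
\end{proof}

\subsection{The case $f=F(h)$: crack and condensate}

\begin{proof}[Proof of Theorem \ref{main}]
Here $b=F'(0)|\nabla h|$ on $\Gamma$, so $b\tau_0=F'(0)\gamma$ is constant. Put $M=\int_\Gamma w\,dA=Q-p\gamma$. Then
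\begin{equation}\label{GF}
\int_\Gamma G\,dA=F'(0)\frac{M^2-Q^2}{2p}-\int_\Gamma\frac{((\frac b2+w)^+)^3+((\frac b2-w)^+)^3}{6\rho}\,dA .
\end{equation}
If $F'(0)\le0$, this is largest for $w=0$. If $F'(0)>0$, the inequality $(t^+)^3\ge t^3$ and the Cauchy--Schwarz inequality bound the last integral from below by
\begin{equation}\label{CS}
\int_\Gamma\Big(\frac{b^3}{24\rho}+\frac{bw^2}{2\rho}\Big)dA\ge\int_\Gamma\frac{b^3}{24\rho}\,dA+F'(0)\frac{M^2}{2p},
\end{equation}
so $w=0$ is again optimal. In both cases
\begin{equation}\label{KF}
K[f]=\int_{\partial\Sigma}\frac{q^3}{6\rho}\,dA-\frac{F'(0)Q^2}{2p}-\int_\Gamma\frac{(b^+)^3}{24\rho}\,dA .
\end{equation}
The first two terms are odd in $f$. Theorem \ref{general} therefore gives \eqref{exp}, and \eqref{jump} follows because $|b|=|\nabla f|$ on $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
Changing the sign of $f$ if necessary, take $z>0$. By Theorem \ref{general}, the minimizers have $\cG=K[f]\lambda^3+o(\lambda^3)$. Apply Section \ref{upper} along any subsequence on which $c/\lambda$ converges. By \eqref{final}, the pair $(\gamma,w)$ attains $K[f]$, and $\|\nabla(U-\psi)\|_2^2\le(2\eta+o(1))\lambda^3$.

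The gradient of $x\mapsto\Theta(x,\tau(x))$ has $L^2$ norm $O(\lambda^{-1/2})$. Hence \eqref{split} gives
\[
\frac1\lambda\int\Theta(x,\tau(x))\,d(\mu^z-\mu_0-\lambda\nu)=\int_\Gamma\int\Psi'\,\partial_\tau\Theta\,d\tau\,dA+O(\eta^{1/2})+o(1).
\]
Let $\ell_\pm\to\ell^*_\pm$ and $\eta\to0$. By Lemma \ref{collem}, the rescaled measure converges to $(m_++m_-)\,dA$, with $m_\pm$ given by \eqref{col}.

If $F'(0)<0$, optimality in \eqref{GF} requires $M=0$ and $\ell^*_\pm=0$. There is then no gap, and there is an atom of mass $|b|$ at $\tau_0=Q/(p|\nabla h|)$. If $F'(0)>0$, equality in the two inequalities leading to \eqref{CS} requires $|w|\le b/2$ and $w=M\rho/(p|\nabla h|)$. There is then no atom, and there is a gap of length $b/\rho$ centred at $\tau_0+w/\rho=Q/(p|\nabla h|)$. Neither limit depends on the subsequence. Since $\tau_\lambda=\tau-Q/(p|\nabla h|)$, the theorem follows.
\end{proof}

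\subsection{The case where $f$ varies along $\Gamma$}

\begin{proof}[Proof of Theorem \ref{cubic}]
Put $j=f-\bar f$. The constant $A$ is unchanged under $f\to-f$, so we take $z>0$.

For the upper bound, use the four steps of Section \ref{trial} with $\nu=0$ and $b=q=Q=0$. Choose $w=-\operatorname{sgn}(j)\sqrt{\rho|j|}$, and choose $\gamma$ by \eqref{adm}. The only mass outside $\Sigma$ is $O(\lambda^2)$ and lies at distance $O(\lambda)$, so $\int\zeta\,d\mu=O(\lambda^4)$. From \eqref{split} and \eqref{Rbound},
\[
I\le\lambda^3\int_\Gamma\frac{|w|^3}{6\rho}\,dA+o(\lambda^3)=\frac{A\lambda^3}6+o(\lambda^3).
\]
Steps 2--4 change $s$ by $o(\lambda)$. Since $\int_\Gamma(w+\rho\tau_0)\,dA=0$ and $\int_\Gamma j\rho\tau_0\,dA=0$,
\[
s-s_0=-\lambda\int_\Gamma f\,(w+\rho\tau_0)\,dA+o(\lambda)=A\lambda+o(\lambda).
\]
By continuity in $\lambda$, we get $\phi(s_0+z)\le z^3/(6A^2)+o(z^3)$.

For the lower bound, consider states with $s=s_0+z$ and $0<I\to0$. Put $B=2^{3/2}A/3$ and define $\epsilon$ by $2I=B\epsilon^3$. Lemma \ref{slab} with $\lambda=0$ gives $c=O(\epsilon)$. The definition of $\bar f$ and the coarea formula then show that
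\[
z=\int j\,d\mu_+-\int_{h>c}j\,d\mu_0+o(\epsilon).
\]
For fixed $\delta>0$, define smooth positive functions $\ell_\pm$ near $\Gamma$ by $\ell_\pm^2=\rho\,(\sqrt{j^2+\delta^2}\mp j)$. With $\tau=(h-c)/(\epsilon|\nabla h|)$ and a cutoff $\chi$ as in Section \ref{upper}, set
\[
\psi=\chi\Big[j\,\one_{h>c}+\frac{((\ell_\pm-\rho|\tau|)^+)^2}{2\rho}\Big]\qquad\text{on }\{\pm(h-c)>0\}.
\]
The second term is understood to vanish away from $\Gamma$. Because $\ell_-^2-\ell_+^2=2\rho j$, this extends to a Lipschitz function across $\{h=c\}$. It satisfies $\psi\ge\chi j$ on $\{h\ge c\}$ and $\psi\ge0$ on $\{h\le c\}$. Also $(1-\chi)|j|\le C\zeta$. Hence, by \eqref{split},
\[
\int j\,d\mu_+\le\int\psi\,d\mu_0+\|\nabla\psi\|_2\sqrt{2I}+CI .
\]
As $\delta\to0$ we have $\int_\Gamma(\ell_+^3+\ell_-^3)/(3\rho)\,dA\to B$. Thus, for any $\eta>0$, a suitable choice of $\delta$ and $\chi$ gives, for small $\epsilon$,
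\[
\int\psi\,d\mu_0\le\int_{h>c}j\,d\mu_0+\tfrac12(B+\eta)\epsilon,\qquad\|\nabla\psi\|_2^2\le\frac{B+\eta}\epsilon .
\]
Therefore $z\le(\frac32+o(1))B\epsilon$. Cubing gives $z^3\le(\frac{27}4+o(1))B^2I=(6+o(1))A^2I$, which is the matching bound.
\end{proof}

\section{The jellium model and the Ginibre ensemble}\label{examples}

\noindent\textbf{The rightmost charges on a line.} Suppose that $\Sigma$ is an interval with right end $x_R$, and let $h=x-x_\kappa$. Every $f$ is then a function of $h$. We have $\sigma^2=\int_{x_\kappa}^{x_R}f'^2$, $p=\rho(x_\kappa)$ and $Q=f'(x_\kappa)/2$, so \eqref{KF} becomes
\[
K[f]=\frac{f'(x_R)^3}{6\rho(x_R)}-\frac{f'(x_\kappa)^3}{8\rho(x_\kappa)}-\frac{(f'(x_\kappa)^+)^3}{24\rho(x_\kappa)} .
\]
Near the typical value, this answers the question of \cite{FMS} about general $f$. Their model has $V=x^2/(8\alpha)$, $\beta=4\alpha N$ and $f'=1$. Thus $\rho=1/(4\alpha)$, $\sigma^2=4\alpha\kappa$, $K[f]=0$ and $K[-f]=-\alpha/6$. Their rate function is $4\alpha\phi$, and we recover their jump $1/(16\alpha\kappa^3)$.

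\medskip\noindent\textbf{The right half of the Ginibre spectrum.} Here $\Sigma$ is the unit disc, $\rho=1/\pi$ and $\beta=4\pi$. Take $h=\operatorname{Re}x$ and $\kappa=1/2$, so that $\Gamma$ is the vertical diameter.

For $f=\operatorname{Re}x$, the boundary value of $u$ is $(\cos\vartheta)^+=\sum_ka_k\cos k\vartheta$. One has $a_1=\frac12$ and $|a_k|=2/(\pi(k^2-1))$ for even $k\ge2$, while the other odd coefficients vanish. Therefore
\[
\sigma^2=\frac\pi2+\pi\sum_{k\ge1}ka_k^2=\frac{3\pi}4+\frac1\pi,\qquad\phi'''(s_0^+)-\phi'''(s_0^-)=\frac\pi{2\sigma^6}.
\]

For $f=\operatorname{Im}x$, summed over the same eigenvalues, we have $s_0=\bar f=0$ and $A=4/(5\sqrt\pi)$. At speed $N^2$ the rate function is
\[
\beta\phi(s)=\frac{25\pi^2}{24}\,|s|^3+o(|s|^3).
\]
The real and imaginary parts of the same partial trace thus have rate functions of different orders at their minima.

\section{Conclusion}\label{conclusion}

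Under the regularity assumptions (A) and (B), we have determined the rate function of a truncated linear statistics to third order at its typical value, in any dimension and without symmetry. When $f$ is a function of the ranking variable, the singularity is given by the surface integral \eqref{jump} and, if nonzero, separates a cracked phase from a condensed one. When $f$ varies along the threshold surface, charge can be exchanged across that surface at a cubic cost, and the quadratic term is absent. In both cases the gas behaves near $\Gamma$ as a family of one-dimensional plasmas, coupled through a common threshold and one Lagrange multiplier.

Our results take $N\to\infty$ first and $s\to s_0$ afterwards. They do not describe the typical fluctuations, or the rounding of the transition when the width of the crack is comparable to the distance between charges. It would be interesting to find this crossover, and to follow in higher dimension the further transitions which occur in \cite{FMS} far from $s_0$.

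\appendix

\section{Proof of the large deviation form}

We prove Proposition \ref{ldp} by adapting the standard argument for Coulomb gases \cite{BZ,CGZ} to two species.

Since $g(x-y)\ge-C(1+|x|+|y|)$, assumption (A) gives
\begin{equation}\label{coerc}
H_N\ge\frac N2\sum_iV(x_i)-CN^2 .
\end{equation}
Consider configurations with $H_N/N^2$ bounded. Along a subsequence, the empirical measures of the selected and of the unselected particles converge weakly to some $\mu_+$ and $\mu_-$. Since $f=o(V)$, we have $S_N\to\int f\,d\mu_+$. The limit is a state, because $\mu_+\otimes\mu_-$ is carried by the closed set $\{h(x)\ge h(y)\}$. Replacing $g$ by $\min(g,M)$, and letting $N$ and then $M$ tend to infinity, gives $\liminf H_N/N^2\ge\cE(\mu)$. The same argument applied to states shows that $\phi$ is lower semicontinuous, and that the infimum is attained when it is finite.

For closed $X\subset\R$, let $a_N$ be the infimum of $H_N/N^2$ on $\{S_N\in X\}$. We have shown that $\liminf a_N\ge\cE(\mu_0)+\inf_X\phi$. By \eqref{coerc}, for $0<t<1$ and large $N$,
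\[
\int_{S_N\in X}e^{-\beta H_N}\le e^{-(1-t)\beta N^2a_N}\int e^{-t\beta H_N}\le e^{-(1-t)\beta N^2a_N+Ct\beta N^2+CN}.
\]
Letting $t\downarrow0$ gives the upper bound for this integral. The choice $X=\R$ gives the upper bound for $Z_N$.

Now take a minimizing state for $\phi(s)<\varepsilon_0$. By Lemma \ref{slab} its threshold satisfies $|c|<\eta_0$, so $\nabla h\neq0$ on $\{h=c\}$. Restrict both species to a large ball and restore their masses. Split them into finitely many pieces by a partition of unity. Translate each piece of $\mu_\pm$ which meets $\{h=c\}$ by a small amount in the local direction of $\pm\nabla h$, and then mollify. Translation and mollification of a piece are continuous in the energy norm, by its Fourier representation. We obtain bounded, compactly supported densities $\tilde\mu_\pm$, strictly separated by $\{h=c\}$, whose values of $s$ and $\cE$ are arbitrarily close to the original ones.

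Draw $\lfloor\kappa N\rfloor$ independent points from $\tilde\mu_+/\kappa$, and the others from $\tilde\mu_-/(1-\kappa)$. The first group is exactly the selected one. By the law of large numbers, $S_N\to\int f\,d\tilde\mu_+$ and $H_N/N^2\to\cE(\tilde\mu_++\tilde\mu_-)$ in probability. The joint density is at most $C^N$. Hence, for any $\delta,\delta'>0$ and large $N$, the set
\[
\big\{|S_N-s|<\delta,\ \ H_N/N^2\le\cE(\mu_0)+\phi(s)+\delta'\big\}
\]
has volume at least $C^{-N}/2$. This gives the lower bound for the integral. The case $s=s_0$ completes the estimate $\log Z_N=-\beta N^2(\cE(\mu_0)+o(1))$. Dividing by $Z_N$ and using the lower semicontinuity of $\phi$ proves the proposition.

\section{The harmonic extension near the junction}\label{appu}

We prove Lemma \ref{grad}. For $d=1$ the function $u$ is piecewise affine outside $\Sigma$ and there is nothing to prove. For $d\ge2$, smoothness away from $J$ is local boundary regularity for the Dirichlet problem \cite{GT}. We may thus suppose that $J$ is not empty.

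Let $\Omega$ be a large open ball with $\Sigma$ removed. Fix $y\in\partial\Sigma\setminus J$, put $\delta=\dist(y,J)$, and let $T$ be the affine Taylor polynomial of $\xi$ at $y$. By transversality $h$ keeps its sign within distance $c_1\delta$ of $y$, for some $c_1>0$. Hence, for $y'\in\partial\Omega$,
\[
|u-T|(y')\le\begin{cases}C|y'-y|^2,&|y'-y|<c_1\delta,\\ C|y'-y|,&\text{otherwise.}\end{cases}
\]
The Poisson kernel of a bounded smooth domain is at most $C\dist(x,\partial\Omega)\,|x-y'|^{-d}$ \cite{Kr}. We apply this in the component of $\Omega$ adjacent to $y$. For $x$ in the ball of radius $t/2$ around $y+tn$, we find
\[
|u-T|(x)\le Ct\Big(\int_0^{c_1\delta}dr+\int_{c_1\delta}^{C}\frac{dr}r\Big)\le Ct\,q_*(y).
\]
The interior gradient estimate on this ball gives $|\nabla u(y+tn)|\le Cq_*(y)$.

All powers of $q_*$ are integrable because $J$ is a smooth hypersurface of $\partial\Sigma$. Finally, apply Green's formula outside the parallel surface at distance $t$ from $\Sigma$, and let $t\downarrow0$ by dominated convergence. This proves \eqref{nu}, with no additional charge on $J$.

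\begin{thebibliography}{99}
\bibitem{GMT} A. Grabsch, S. N. Majumdar and C. Texier, \emph{Truncated linear statistics associated with the top eigenvalues of random matrices}, J. Stat. Phys. \textbf{167}, 234 (2017).
\bibitem{Gr} A. Grabsch, \emph{General truncated linear statistics for the top eigenvalues of random matrices}, arXiv:2111.09004.
\bibitem{FMS} A. Flack, S. N. Majumdar and G. Schehr, \emph{Truncated linear statistics in the one dimensional one-component plasma}, arXiv:2107.14433.
\bibitem{MS} S. N. Majumdar and G. Schehr, \emph{Top eigenvalue of a random matrix: large deviations and third order phase transition}, J. Stat. Mech. P01012 (2014).
\bibitem{CFLV} F. D. Cunden, P. Facchi, M. Ligab\`o and P. Vivo, \emph{Universality of the third-order phase transition in the constrained Coulomb gas}, arXiv:1702.05071.
\bibitem{FIT} R. L. Frank, P. Ivanisvili and C. Torres-Latorre, \emph{Minimizers for Coulomb gases constrained to a halfspace}, arXiv:2606.20484.
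\bibitem{BLY} S.-S. Byun, Y.-W. Lee and E. Yoo, \emph{Confinement transitions in half-space constrained Riesz gases}, arXiv:2608.11813.
\bibitem{JLM} B. Jancovici, J. L. Lebowitz and G. Manificat, \emph{Large charge fluctuations in classical Coulomb systems}, J. Stat. Phys. \textbf{72}, 773 (1993).
\bibitem{ATW} R. Allez, J. Touboul and G. Wainrib, \emph{Index distribution of the Ginibre ensemble}, J. Phys. A \textbf{47}, 042001 (2014).
\bibitem{ASZ} S. N. Armstrong, S. Serfaty and O. Zeitouni, \emph{Remarks on a constrained optimization problem for the Ginibre ensemble}, Potential Anal. \textbf{41}, 945 (2014).
\bibitem{RV} B. Rider and B. Vir\'ag, \emph{The noise in the circular law and the Gaussian free field}, Int. Math. Res. Not. (2007).
\bibitem{AHM} Y. Ameur, H. Hedenmalm and N. Makarov, \emph{Random normal matrices and Ward identities}, Ann. Probab. \textbf{43}, 1157 (2015).
\bibitem{LS} T. Lebl\'e and S. Serfaty, \emph{Fluctuations of two dimensional Coulomb gases}, Geom. Funct. Anal. \textbf{28}, 443 (2018).
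\bibitem{DLMS} B. De Bruyne, P. Le Doussal, S. N. Majumdar and G. Schehr, \emph{Linear statistics for Coulomb gases: higher order cumulants}, J. Phys. A \textbf{57}, 155002 (2024).
\bibitem{BLS} P. Bourgade, P. Le Doussal and G. Schehr, \emph{Linear statistics in the Coulomb gas: cumulants beyond rotational invariance}, arXiv:2610.33659.
\bibitem{SS} S. Serfaty and J. Serra, \emph{Quantitative stability of the free boundary in the obstacle problem}, Anal. PDE \textbf{11}, 1803 (2018).
\bibitem{Se} S. Serfaty, \emph{Lectures on Coulomb and Riesz gases}, arXiv:2407.21194.
\bibitem{BZ} G. Ben Arous and O. Zeitouni, \emph{Large deviations from the circular law}, ESAIM Probab. Stat. \textbf{2}, 123 (1998).
\bibitem{CGZ} D. Chafa\"{\i}, N. Gozlan and P.-A. Zitt, \emph{First-order global asymptotics for confined particles with singular pair repulsion}, Ann. Appl. Probab. \textbf{24}, 2371 (2014).
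\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order} (Springer, 2001), Chapter 6.
\bibitem{Kr} S. G. Krantz, \emph{Calculation and estimation of the Poisson kernel}, J. Math. Anal. Appl. \textbf{302}, 143 (2005).
\end{thebibliography}

\end{document}
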